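\documentclass[11pt,reqno,oneside,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sym}{\mathbb{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title[Riccati estimators in Vasicek-type models]{A short proof of the limit theorems for Riccati estimators in generalized Vasicek-type models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Vasicek model, algebraic Riccati equation, consistency, limiting distribution}
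\subjclass[2020]{62M09, 60G10, 91G30, 15A24}

\begin{abstract}
Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari estimate the drift matrix of a multivariate Vasicek model by solving an empirical Riccati equation. We give a short, self-contained proof of their theorems on consistency and limiting distributions. One scalar factorization and the implicit function theorem replace the theory of Riccati equations, and one expansion covers all rate regimes. We make explicit the conditions that the original proofs use tacitly: the constant term of the Riccati equation is positive definite, and, for the limiting distributions, the rates can be ordered asymptotically, the slowest one diverges and is $o(T)$, and the errors having that rate converge jointly. Counterexamples show that neither positive definiteness nor the $o(T)$ condition can simply be deleted. The volatility estimator is written in a symmetric form, which equals the original whenever the original defining equation is solvable.
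\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}
Short-term interest rates tend to return to a long-run level, and rates in different markets tend to move together. Vasicek \cite{vasicek} described the first effect by an Ornstein--Uhlenbeck process, and Langetieg \cite{langetieg} extended the model to several factors. To allow for memory and non-Gaussian fluctuations, later authors changed the noise; for instance, Nourdin and Tran \cite{nourdin} used Hermite processes.

Ilmonen, Laurikkala, Ralchenko, Sottinen and Viitasaari \cite{source} combined these features in the model
\begin{equation}\label{eq:model}
dr_v=\Theta(b-r_v)\,dv+\sigma\,dX_v,
\end{equation}
driven by a general vector-valued noise $X$ with stationary increments. They estimate $b$ by a time average, $\sigma$ by a quadratic variation, and $\Theta$ by the Riccati method of Voutilainen, Viitasaari, Ilmonen, Torres and Tudor \cite{ou}; see Voutilainen \cite{discrete} for the discrete-time method. Their main results give consistency and limiting distributions \cite[Theorems 2.4 and 2.5]{source}. The proofs use seven lemmas and distinguish seven rate regimes. They take the consistency of the Riccati solution from \cite{ou}, which relies on the control-theoretic uniqueness theorem for stabilizable and detectable systems, and they state its differentiability without proof.

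This article proves both theorems using no tool beyond the implicit function theorem and the elementary rules for convergence in distribution. The main step is to test the Riccati equation on a generalized eigenvector, where it factors as
\[
(1-\lambda)(\lambda c+\delta),\qquad c,\delta>0.
\]
The only nonnegative root is $\lambda=1$, which gives uniqueness. That root is simple, which gives existence and differentiability under perturbation. On the probabilistic side, we treat the quadratic variation as a single Gram matrix, and one expansion replaces the case analysis.

The conclusions about Riccati equations are classical: see Ku\v{c}era \cite{kucera} for uniqueness, Delchamps \cite{delchamps} for the use of the implicit function theorem, and Sun \cite{sun} for perturbation bounds. Comparing two positive definite matrices through generalized eigenvalues is the idea behind the contraction arguments in Thompson's metric of Liverani and Wojtkowski \cite{lw} and Gaubert and Qu \cite{gq}. Our factorization is an algebraic form of that idea which needs no flow or metric. The Riccati identity for $\Theta$ and its derivation come from \cite{ou}. The splitting of $r$ into stationary and transient parts, the resulting covariance expansion, and the use of the delta method come from \cite{source}. We prove these ingredients again.

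Read literally, the two theorems of \cite{source} are false, because they omit conditions used in their proofs. We state these conditions and account for each of them in Remark \ref{rmk:hyp}. We also write the estimator of $\sigma$ in a symmetric form; see Remark \ref{rmk:sigma}.

Section \ref{sec:main} contains the setting, the theorems and two counterexamples. The proofs are in Section \ref{sec:proofs} and do not depend on the discussion in Section \ref{sec:disc}.

\section{Main results}\label{sec:main}
We write $\Sym$ for the symmetric $d\times d$ matrices, and $P>0$ (or $P\geq0$) if $P\in\Sym$ is positive definite (or semidefinite). Vectors and matrices carry the Euclidean norm $\|\cdot\|$ of their entries.

The setting is that of \cite{source}. In \eqref{eq:model}, we have $b\in\R^d$ and $\Theta>0$, the matrix $\sigma>0$ is diagonal, and $r_0$ is square integrable. The noise starts from zero, is centered, and has stationary increments, finite fourth moments and uncorrelated components. Thus $V(v)=\Cov(X_v)$ is diagonal. Let $U$ be the stationary solution for $b=0$. It is a centered, square-integrable, measurable process with
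\begin{equation}\label{eq:U}
\sigma X_v=U_v-U_0+\Theta\int_0^vU_u\,du,\qquad v\geq0.
\end{equation}
For $s\geq0$, put $\gamma(s)=\E[U_sU_0^\top]$ and $\gamma(-s)=\gamma(s)^\top$. Fix $t>0$ and set
\begin{equation}\label{eq:coeff}
\begin{gathered}
C_t=\int_0^t\!\int_0^t\gamma(u-s)\,du\,ds,\qquad
B_t=\int_0^t\bigl(\gamma(s)-\gamma(s)^\top\bigr)ds,\\
D_t=\sigma V(t)\sigma-2\gamma(0)+\gamma(t)+\gamma(t)^\top,\qquad K_t=(C_t,B_t,D_t).
\end{gathered}
\end{equation}
For $P\in\Sym$ and $K=(C,B,D)\in\Sym\times\R^{d\times d}\times\Sym$, let
\[
F(P,K)=B^\top P+PB-PCP+D.
\]
The drift matrix solves the Riccati equation $F(\Theta,K_t)=0$; see Lemma \ref{lem:care}.

For a process $Z$, write $\Delta_kZ=Z_{k/N}-Z_{(k-1)/N}$. Put $W=V(1/N)$, and let $w_N$ be the smallest diagonal entry of $W$.

\begin{definition}\label{def:est}
The estimators of $b$ and of $\gamma$ on $[0,t]$ are
\[
\hat b_T=\frac1T\int_0^Tr_v\,dv,\qquad
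\hat\gamma_{r,T}(s)=\frac1T\int_0^Tr_{v+s}r_v^\top\,dv-\hat b_T\hat b_T^\top,
\]
with $\hat\gamma_{r,T}(-s)=\hat\gamma_{r,T}(s)^\top$. If $w_N>0$, the estimator of $\sigma$ is $\hat\sigma=\hat S^{1/2}$, where
\[
\hat S=W^{-1/2}QW^{-1/2},\qquad Q=\frac1N\sum_{k=1}^N\Delta_kr\,(\Delta_kr)^\top.
\]
Substituting $\hat\gamma_{r,T}$ and $\hat\sigma$ in \eqref{eq:coeff} gives $\hat K_t=(\hat C_t,\hat B_t,\hat D_t)$. The estimator $\hat\Theta$ is any positive definite solution of $F(\hat\Theta,\hat K_t)=0$, and is arbitrary if there is none.
\end{definition}

\begin{remark}\label{rmk:sigma}
In \cite{source}, the estimator $\hat\sigma$ is defined through $\hat\sigma\hat\sigma^\top=W^{-1}Q$. This equation is solvable only if $W^{-1}Q$ is symmetric. In that case $Q$ commutes with $W$, so $W^{-1}Q=\hat S$ and the definitions agree. The two matrices always have the same diagonal. Since $\sigma$ is diagonal, one may also keep just this diagonal, and both theorems below remain valid with the same proofs. The off-diagonal entries of a nonsymmetric $W^{-1}Q$ are discussed in Remark \ref{rmk:nonsym}.
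\end{remark}

The following is \cite[Assumption 2.3]{source}. Expanding the product in (iv) gives the double sum used there.

\begin{ass}\label{ass}
$ $
\begin{enumerate}
\item $\gamma(s)\to0$ as $s\to\infty$.
\item As $T\to\infty$, the function $\hat\gamma_{U,T}(s)=T^{-1}\int_0^TU_{v+s}U_v^\top\,dv$ converges to $\gamma$ in probability, in the supremum norm on $[0,t]$.
\item $N^2w_N\to\infty$ as $N\to\infty$.
\item $\E[M_NM_N^\top]\to0$ as $N\to\infty$, where $M_N=N^{-1}\sum_{k=1}^NW^{-1}\Delta_kX\,(\Delta_kX)^\top-I$.
\end{enumerate}
\end{ass}

\begin{thm}\label{thm:cons}
Under Assumption \ref{ass}, $\hat b_T\to b$ and $\hat\sigma\to\sigma$ in probability as $T,N\to\infty$. If also $D_t>0$, then the equation $F(P,\hat K_t)=0$ has exactly one solution $P>0$ with probability tending to one, and $\hat\Theta\to\Theta$ in probability.
\end{thm}

To describe the limiting distributions, let $\mathcal C$ be the space of continuous functions $[0,t]\to\R^{d\times d}$ with the supremum norm $\|\cdot\|_\infty$. We regard matrices as constant functions. Define a bounded linear map on $\mathcal C$ by
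\[
\Lambda g=\left(\int_0^t(t-s)g_+(s)\,ds,\ \int_0^tg_-(s)\,ds,\ g_+(t)-g_+(0)\right),\qquad g_\pm=g\pm g^\top,
\]
and a linear map on $\Sym$ by
\[
\Pi Y=\bigl(0,\,0,\,ZV(t)\sigma+\sigma V(t)Z\bigr),\qquad Z_{ij}=\frac{Y_{ij}}{\sigma_{ii}+\sigma_{jj}}.
\]

\begin{thm}\label{thm:limit}
Let $N=N(T)\to\infty$, let $l_1,l_2,l_3$ be positive functions, and put
\[
(\rho_1,\rho_2,\rho_3)=\bigl(l_1(T)^2,\,l_2(T),\,l_3(N(T))\bigr),\qquad l_\Theta=\min(\rho_1,\rho_2,\rho_3).
\]
Suppose that $l_\Theta\to\infty$, $l_\Theta/T\to0$ and $l_\Theta/\rho_i\to a_i\in[0,1]$ as $T\to\infty$. Suppose also that
\[
l_1(\hat b_T-b)\xrightarrow{d}Y_1,\qquad
l_2(\hat\gamma_{U,T}-\gamma)\xrightarrow{d}Y_2\ \text{ in }\mathcal C,\qquad
l_3(\hat\sigma\hat\sigma^\top-\sigma\sigma^\top)\xrightarrow{d}Y_3,
\]
jointly for those indices $i$ with $a_i>0$. Then the following hold.
\begin{enumerate}
\item The coefficients satisfy
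\[
l_\Theta(\hat K_t-K_t)\xrightarrow{d}L_1(Y_1Y_1^\top,Y_2,Y_3):=\Lambda\bigl(a_2Y_2-a_1Y_1Y_1^\top\bigr)+a_3\Pi Y_3.
\]
\item If $D_t>0$, then
\[
l_\Theta(\hat\Theta-\Theta)\xrightarrow{d}L_2\bigl(L_1(Y_1Y_1^\top,Y_2,Y_3)\bigr),
\]
where the linear map $L_2$ sends $K'$ to the unique solution $H\in\Sym$ of
\[
(\Theta C_t-B_t^\top)H+H(C_t\Theta-B_t)=F(\Theta,K').
\]
\end{enumerate}
\end{thm}

\begin{remark}\label{rmk:hyp}
Each hypothesis that is absent from the statements in \cite{source} is used in the proofs there.
\begin{enumerate}
\item The consistency theorem quoted there, \cite[Theorem 2.9]{ou}, assumes $C_t>0$ and $D_t>0$, as does the limit theorem \cite[Theorem 2.12(2)]{ou}. We assume only $D_t>0$.
\item The delta method uses $l_\Theta\to\infty$. The condition $l_\Theta/T\to0$ is used in \cite[Lemma 5.6]{source} to discard a term of order $1/T$. Joint convergence is used when limits of the same order are added; without a joint law, their sum has no determined distribution.
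\item The seven regimes of \cite{source} are the seven nonzero vectors $(a_1,a_2,a_3)\in\{0,1\}^3$.
\end{enumerate}
The term $Y_1Y_1^\top$ has a plus sign in the proof in \cite{source}. The correct sign is minus, by \eqref{eq:gamma}.
\end{remark}

\subsection{Examples and discussion}\label{sec:disc}
Since $D_t\geq\sigma V(t)\sigma-4\gamma(0)$, we have $D_t>0$ for all large $t$ if the variance of every component of $X$ tends to infinity, as observed in \cite[Section 2.1]{ou}. This covers fractional Brownian motions, Hermite processes and nondegenerate square-integrable L\'evy processes. For an arbitrary $t$, consistency can fail even with Brownian noise.

\begin{example}[The condition $D_t>0$ cannot be deleted]\label{ex:D}
Let $X$ be a standard planar Brownian motion, and put
\[
\Theta=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad
\sigma^2=\begin{pmatrix}34&0\\0&2\end{pmatrix},\quad
\Gamma=\begin{pmatrix}10&3\\3&2\end{pmatrix},\quad
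P_*=\begin{pmatrix}2&-1\\-1&1\end{pmatrix}.
\]
As $\Theta\Gamma+\Gamma\Theta=\sigma^2$, we have $\gamma(s)=e^{-\Theta s}\Gamma$ for $s\geq0$. Assumption \ref{ass} holds: part (ii) is the ergodic theorem in $\mathcal C$, while $w_N=1/N$ and $\E[M_NM_N^\top]=3I/N$. Taylor expansion at $t=0$ gives
\[
t^{-2}K_t\to K_*=\left(\Gamma,\frac{\Gamma\Theta-\Theta\Gamma}2,\frac{\Theta^2\Gamma+\Gamma\Theta^2}2\right)
=\left(\Gamma,\begin{pmatrix}0&-4\\4&0\end{pmatrix},\begin{pmatrix}38&-9\\-9&-2\end{pmatrix}\right).
\]
The matrix $P_*>0$ is at distance $1$ from $\Theta$, and
\[
F(P_*,K_*)=\begin{pmatrix}-8&-4\\-4&8\end{pmatrix}-\begin{pmatrix}30&-13\\-13&6\end{pmatrix}+\begin{pmatrix}38&-9\\-9&-2\end{pmatrix}=0.
\]
The derivative of $-F(\cdot,K_*)$ at $P_*$ is $H\mapsto AH+HA^\top$ with $A=\left(\begin{smallmatrix}17&0\\-3&-1\end{smallmatrix}\right)$. Its eigenvalues on $\Sym$ are $34$, $16$ and $-2$. By the implicit function theorem, every $K$ near $K_*$ admits a positive definite solution within distance $1/2$ of $P_*$.

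Fix a sufficiently small $t$. The proof of Theorem \ref{thm:cons} gives $\hat K_t\to K_t$ in probability without using $D_t>0$, and $F$ is linear in $K$. Hence, with probability tending to one, Definition \ref{def:est} permits a choice with $\|\hat\Theta-\Theta\|\geq1/2$.
\end{example}

\begin{remark}
Under Assumption \ref{ass}, a second solution is the only obstacle to consistency. To see this, we first check that $C_t>0$. If $y^\top C_ty=0$ with $y\neq0$, then $\int_v^{v+t}y^\top U_u\,du=0$ almost surely for each $v$. Thus $y^\top\gamma y$ is $t$-periodic, and so vanishes by (i). By \eqref{eq:U}, the variance of $y^\top\sigma X_{1/N}$ is then $O(N^{-2})$, contrary to (iii). In particular, $D_t=\Theta C_t\Theta>0$ is automatic when $B_t=0$, for example when $d=1$.

Next, $\hat B_t$ is skew-symmetric, so an eigenpair $(\lambda,x)$ of a solution $\hat\Theta$ satisfies $\lambda^2x^\top\hat C_tx=x^\top\hat D_tx$. The solutions therefore stay bounded as $\hat K_t\to K_t$, and their limit points $P\geq0$ solve $F(P,K_t)=0$. If $\Theta$ is the only such $P$, then for each $\varepsilon>0$ the probability that a positive definite solution exists at distance more than $\varepsilon$ from $\Theta$ tends to zero.
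\end{remark}

\begin{example}[The condition $l_\Theta/T\to0$ cannot be deleted]\label{ex:rate}
Take $d=1$, $\Theta=\sigma=1$ and $b=0$. Let $U_v+\frac12$ be the fractional part of $v+\phi$, with $\phi$ uniform on $[0,1]$, and define $X$ by \eqref{eq:U}. Then $r_v=U_v+\xi e^{-v}$ solves \eqref{eq:model}; choose a constant $\xi>2e^t$. Both $\hat b_T$ and $\hat\gamma_{U,T}-\gamma$ are $O(1/T)$, and the latter vanishes for integer $T$. On $[0,1]$, each of $r$ and $X$ is a Lipschitz function plus one jump of size $-1$, so $\hat S=1+O(1/N)$.

Let $l_1=T^{2/3}$, $N=\lceil T^4\rceil$ and $l_3=\sqrt N$, and let $l_2=T$ for integer $T$ and $l_2=\sqrt T$ otherwise. Then $l_\Theta=l_2$ and $Y_1=Y_2=Y_3=0$. Along the integers, however, $T(\hat\gamma_{r,T}-\gamma)\geq\xi^2e^{-t}/2-\xi-o(1)$ uniformly on $[0,t]$. So $l_\Theta(\hat C_t-C_t)$ does not tend to zero.
\end{example}

\section{Proofs}\label{sec:proofs}
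Section \ref{sec:lemmas} contains four lemmas, from which the theorems follow in Sections \ref{sec:cons} and \ref{sec:limit}. The symbols $O_P$ and $o_P$ have their usual meaning.

The functions $\hat\gamma_{U,T}$ and $\hat\gamma_{r,T}$ belong to $\mathcal C$ almost surely, because the paths are locally square integrable and translation is continuous in $L^2$. So does $\gamma=\E\hat\gamma_{U,T}$, by dominated convergence.

\subsection{Auxiliary lemmas}\label{sec:lemmas}
The first two lemmas concern the Riccati equation. The other two concern the estimators of $\gamma$ and $\sigma$.

\begin{lemma}\label{lem:riccati}
Let $K=(C,B,D)$, and suppose that $F(P,K)=0$ with $P,C,D>0$. There is a continuously differentiable map $f$ on a neighborhood of $K$ such that $f(\tilde K)$ is the only positive definite solution of $F(\cdot,\tilde K)=0$. Its derivative at $K$ sends $K'$ to the unique $H\in\Sym$ with
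\begin{equation}\label{eq:deriv}
(PC-B^\top)H+H(CP-B)=F(P,K').
\end{equation}
\end{lemma}

\begin{proof}
Let $H\in\Sym$ be nonzero. The matrix $P^{-1}H$ is similar to the nonzero symmetric matrix $P^{-1/2}HP^{-1/2}$, so $Hx=\mu Px$ for some real $x\neq0$ and $\mu\neq0$. Put
\[
c=x^\top PCPx>0,\qquad\delta=x^\top Dx>0.
\]
The equation $F(P,K)=0$ gives $2(Px)^\top Bx=c-\delta$. For $\varepsilon\in\R$ and $\lambda=1+\varepsilon\mu$, we have $(P+\varepsilon H)x=\lambda Px$, and therefore
\begin{equation}\label{eq:key}
x^\top F(P+\varepsilon H,K)\,x=\lambda(c-\delta)-\lambda^2c+\delta=(1-\lambda)(\lambda c+\delta).
\end{equation}

First take $\varepsilon=1$. If $P+H>0$, then $\lambda>0$ and $\lambda\neq1$, so \eqref{eq:key} is nonzero. Thus $P$ is the only positive definite solution.

Next differentiate \eqref{eq:key} at $\varepsilon=0$. The result is $-\mu(c+\delta)\neq0$. Thus the derivative of $F(\cdot,K)\colon\Sym\to\Sym$ at $P$ is injective, and hence invertible.

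The implicit function theorem now gives a continuously differentiable $f$ with $f(K)=P$ and $F(f(\tilde K),\tilde K)=0$. For $\tilde K$ near $K$, the matrices $f(\tilde K)$, $\tilde C$ and $\tilde D$ are positive definite, so the uniqueness just proved applies at $\tilde K$ as well. Differentiating $F(f(\tilde K),\tilde K)=0$ gives \eqref{eq:deriv}.
\end{proof}

\begin{lemma}\label{lem:care}
We have $F(\Theta,K_t)=0$. If $D_t>0$, then $C_t>0$.
\end{lemma}

\begin{proof}
Let $J=\int_0^tU_u\,du$. Then $\Cov(J)=C_t$ and
\[
\E[(U_t-U_0)J^\top]=\int_0^t\bigl(\gamma(t-u)-\gamma(-u)\bigr)du=B_t=-B_t^\top.
\]
Since $\sigma X_t=U_t-U_0+\Theta J$, we obtain
\[
D_t=\Cov(\sigma X_t)-\Cov(U_t-U_0)=\Theta C_t\Theta-B_t^\top\Theta-\Theta B_t.
\]
If $C_t$ is singular, then $x^\top\Theta J=0$ almost surely for some $x\neq0$. Then $x^\top\sigma X_t=x^\top(U_t-U_0)$, and so $x^\top D_tx=0$.
\end{proof}

Put $z=r-b$ and $\eta=z-U$. Subtracting the equations for $r$ and $U$ gives $\eta'=-\Theta\eta$. If $\theta>0$ is the smallest eigenvalue of $\Theta$, it follows that
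\begin{equation}\label{eq:transient}
\|\eta_v\|\leq e^{-\theta v}\|\eta_0\|,\qquad m:=\sup_{v\geq0}\E\|z_v\|^2<\infty.
\end{equation}

\begin{lemma}\label{lem:gamma}
As $T\to\infty$,
\begin{equation}\label{eq:gamma}
\hat\gamma_{r,T}=\hat\gamma_{U,T}-(\hat b_T-b)(\hat b_T-b)^\top+R_T,\qquad\|R_T\|_\infty=O_P(1/T).
\end{equation}
\end{lemma}

\begin{proof}
Substituting $r=b+z$ and $z=U+\eta$ in the definition of $\hat\gamma_{r,T}$ gives
\[
TR_T(s)=\int_0^T\bigl(\eta_{v+s}z_v^\top+U_{v+s}\eta_v^\top\bigr)dv+\int_0^s(z_{T+v}-z_v)\,b^\top dv.
\]
Hence
\[
T\|R_T\|_\infty\leq e^{\theta t}\|\eta_0\|\int_0^\infty e^{-\theta v}\bigl(\|z_v\|+\|U_v\|\bigr)dv+\|b\|\int_0^t\bigl(\|z_{T+v}\|+\|z_v\|\bigr)dv.
\]
By \eqref{eq:transient} and the Cauchy--Schwarz inequality, the expectation of the right side is bounded in $T$.
\end{proof}

\begin{lemma}\label{lem:sigma}
Under Assumption \ref{ass}(iii)--(iv), $\hat S\to\sigma^2$ in probability as $N\to\infty$.
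\end{lemma}

\begin{proof}
Let $G$ and $A$ be the $d\times N$ matrices whose $k$th columns are
\[
(NW)^{-1/2}\Delta_kX\qquad\text{and}\qquad(NW)^{-1/2}\,\Theta\int_{(k-1)/N}^{k/N}z_v\,dv.
\]
Then $\E\|G\|^2=d$ and $\E\|A\|^2\leq m\|\Theta\|^2/(N^2w_N)\to0$. As $\sigma$ and $W$ commute, \eqref{eq:model} gives
\begin{equation}\label{eq:gram}
\hat S=(\sigma G-A)(\sigma G-A)^\top=\sigma GG^\top\sigma+O_P\bigl((N^2w_N)^{-1/2}\bigr).
\end{equation}
The symmetric matrix $GG^\top-I=W^{1/2}M_NW^{-1/2}$ is similar to $M_N$. Consequently,
\[
\E\|GG^\top-I\|^2=\E\tr(M_N^2)\leq\E\tr(M_NM_N^\top)\to0.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:nonsym}
Conjugating \eqref{eq:gram} gives $W^{-1}Q=\sigma(I+M_N)\sigma+O_P(\|W\|^{1/2}/(Nw_N))$. So a nonsymmetric $W^{-1}Q$ also converges to $\sigma^2$ if, in addition, $\|W\|^{1/2}/(Nw_N)\to0$. The bound for the last cross term in the proof of \cite[Lemma 5.5]{source} needs the same condition. Without it, we make no claim about the off-diagonal entries of a nonsymmetric $W^{-1}Q$.
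\end{remark}

\subsection{Proof of Theorem \ref{thm:cons}}\label{sec:cons}
Put $\Psi(S)=(0,0,S^{1/2}V(t)S^{1/2})$ for $S\geq0$. By definition, $K_t=\Lambda\gamma+\Psi(\sigma^2)$ and $\hat K_t=\Lambda\hat\gamma_{r,T}+\Psi(\hat S)$. Without any use of Assumption \ref{ass}, Lemma \ref{lem:gamma} therefore gives
\begin{equation}\label{eq:master}
\hat K_t-K_t=\Lambda\Bigl(\hat\gamma_{U,T}-\gamma-(\hat b_T-b)(\hat b_T-b)^\top\Bigr)+\Psi(\hat S)-\Psi(\sigma^2)+O_P(1/T).
\end{equation}

By \eqref{eq:transient}, we have $\hat b_T-b=T^{-1}\int_0^TU_v\,dv+O_P(1/T)$. By Assumption \ref{ass}(i),
\[
\E\Bigl\|\frac1T\int_0^TU_v\,dv\Bigr\|^2\leq\frac2T\int_0^T|\tr\gamma(s)|\,ds\to0.
\]
Thus $\hat b_T\to b$ in probability. Lemma \ref{lem:sigma} and the continuity of the square root give $\hat\sigma\to\sigma$ in probability. Assumption \ref{ass}(ii) and \eqref{eq:master} now give $\hat K_t\to K_t$ in probability.

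If $D_t>0$, then Lemma \ref{lem:care} allows us to apply Lemma \ref{lem:riccati} at $(\Theta,K_t)$. With probability tending to one, $\hat K_t$ lies in the domain of $f$. On this event the positive definite solution is unique and $\hat\Theta=f(\hat K_t)$. Since $f$ is continuous and $f(K_t)=\Theta$, the theorem follows.\qed

\subsection{Proof of Theorem \ref{thm:limit}}\label{sec:limit}
Apply Lemma \ref{lem:riccati} with $P=\sigma$ and $K=(I,0,\sigma^2)$. It shows that the square root is differentiable at $\sigma^2$, and that its derivative in the direction $Y$ is the solution of $\sigma Z+Z\sigma=Y$. Hence $\Psi$ has derivative $\Pi$ at $\sigma^2$. Since $\hat S-\sigma^2=O_P(1/l_\Theta)$, $l_\Theta\to\infty$ and $l_\Theta/T\to0$, multiplying \eqref{eq:master} by $l_\Theta$ gives
\begin{align*}
l_\Theta(\hat K_t-K_t)={}&\Lambda\Bigl(\frac{l_\Theta}{\rho_2}\,l_2(\hat\gamma_{U,T}-\gamma)-\frac{l_\Theta}{\rho_1}\,l_1^2(\hat b_T-b)(\hat b_T-b)^\top\Bigr)\\
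&+\frac{l_\Theta}{\rho_3}\,\Pi\bigl(l_3(\hat S-\sigma^2)\bigr)+o_P(1).
\end{align*}
The terms with $a_i=0$ tend to zero in probability, and the others converge jointly. The continuous mapping theorem and Slutsky's lemma give (i).

Now let $D_t>0$, and take $f$ from Lemma \ref{lem:riccati} at $(\Theta,K_t)$. By (i), $\hat K_t-K_t=O_P(1/l_\Theta)$, so $\hat\Theta=f(\hat K_t)$ with probability tending to one. By \eqref{eq:deriv}, the derivative of $f$ at $K_t$ is $L_2$. Hence
\[
l_\Theta(\hat\Theta-\Theta)=L_2\bigl(l_\Theta(\hat K_t-K_t)\bigr)+o_P(1),
\]
and (ii) follows from (i).\qed

\end{document}
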